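\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Dmin}{\Delta_{\min}}

\title{A Short Proof of the Instance-Sensitive Bounds for\\
Pure Exploration in Multinomial Logit Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karpov and Zhang showed that the best assortment in a multinomial logit bandit
of capacity $K$ can be found with $\tilde O(K^2H_2)$ pulls, where $H_2$ is an
instance complexity built from item-level gaps. We give a short proof of this
bound, with its exact logarithmic factor, from one algebraic identity and
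Bernstein's inequality for coin flips. The algorithm offers one item at a time
and runs in time linear in the number of pulls. We also give a short proof of
their lower bound, strengthened by a factor of $K^2$.
\end{abstract}

\section{Introduction}

In the \emph{multinomial logit bandit} (MNL-bandit), a seller has items
$[N]=\{1,\dots,N\}$ and can display at most $K$ of them at once. Item $i$ has a
known reward $r_i\in(0,1]$ and an unknown preference $v_i\in(0,1]$. An
\emph{assortment} is a set $S\subseteq[N]$ with $|S|\le K$. Write
$\bv=(v_1,\dots,v_N)$ and $v(S)=\sum_{i\in S}v_i$. In one \emph{pull} the
seller offers an assortment $S$ to a new customer, who buys $i\in S$ with
probability $v_i/(1+v(S))$ and buys nothing with probability $1/(1+v(S))$.

\begin{definition}[expected reward and best assortment]
The expected reward of $S$ is
\[
R(S,\bv)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)}.
\]
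Its maximum over assortments is $\theta_\bv$. The best assortment $S_\bv$ is a
maximizer of smallest size.
\end{definition}

\emph{Pure exploration} asks for $S_\bv$, with error probability at most a given
$\delta\in(0,1)$, using few pulls. We take $N\ge2$, as no pull is needed when
$N=1$.

\paragraph{Instance Complexity.}
We use the gaps of Karpov and Zhang~\cite{KZ22}. The \emph{advantage} of item
$i$ is $\eta_i=(r_i-\theta_\bv)v_i$, and $\eta^{(j)}$ is the $j$-th largest
advantage.

\begin{definition}[reward gap]
For $i\notin S_\bv$, put $\Delta_i=\eta^{(K)}-\eta_i$ if $|S_\bv|=K$, and
$\Delta_i=-\eta_i$ if $|S_\bv|<K$. For $i\in S_\bv$, put\footnote{The first
term of the minimum is omitted if $N\le K$. The proofs in \cite{KZ22} use
$\min_{j\notin S_\bv}\Delta_j$ in its place, which can differ when $|S_\bv|<K$.
Our statements and proofs hold under either convention.}
\[
\Delta_i=\min\Big\{\eta^{(K)}-\eta^{(K+1)},\
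\min_{j\in S_\bv}(r_j-\theta_\bv)\Big\}.
\]
\end{definition}

As in \cite{KZ22}, all gaps are assumed positive. They are at most $1$, because
the advantages lie in $[-\theta_\bv,1-\theta_\bv]$. Let
$\Dmin=\min_i\Delta_i$.

\begin{definition}[instance complexities]
\[
H_1=\sum_{i\in[N]}\frac1{\Delta_i^2},\qquad
H_2=\sum_{i\in[N]}\frac{v_i+1/K}{\Delta_i^2}+\frac1{\Dmin^2},\qquad
H=\sum_{i\notin S_\bv}\frac1{\Delta_i^2}+\frac{|S_\bv|}{\Dmin^2}.
\]
\end{definition}

The first two come from \cite{KZ22}. The third is what our analysis produces,
and it equals $H_1$ when $|S_\bv|=K$. Directly from the definitions,
\begin{equation}\label{eq:compare}
H_1\ \le\ H\ \le\ H_1+K/\Dmin^2\ \le\ KH_2\ \le\ 3KH_1 .
\end{equation}

\paragraph{Our Results.}
The main theorem of \cite{KZ22} (Theorem~11 in the arXiv version) gives an
algorithm that, with probability at least $1-\delta$, returns $S_\bv$ within
\begin{equation}\label{eq:KZ}
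\Gamma=O\Big(K^2H_2\ln\Big(\frac N\delta\ln(KH_2)\Big)\Big)
\end{equation}
pulls and $O(N\Gamma+N^2\ln N\ln(K/\Dmin))$ time. We prove this guarantee with a
simpler algorithm. Theorem~\ref{thm:main} bounds both its pulls and its time by
$O(KH\ln(\frac N\delta\ln H_1))$. By \eqref{eq:compare}, this implies
\eqref{eq:KZ} and the time bound on every instance. It also implies the basic
theorem of \cite{KZ22}, which has $H_1$ in place of $H_2$.

The proof in \cite{KZ22} learns $\theta_\bv$ to within $\eps$ by learning each
$v_i$ to within $\eps/K$. With single-item offers this costs about $K^2/\eps^2$
pulls per item, so reaching \eqref{eq:KZ} takes a second algorithm that offers
many items for a random number of steps. However, an error of $\eps(v_i+1/K)$
is small enough. Over an assortment $S$ these errors add up to at most
$\eps(1+v(S))$, and the denominator of $R$ cancels the second factor. This
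accuracy costs only about $K/\eps^2$ single-item pulls, and the saved factor of
$K$ is the one that \eqref{eq:compare} needs.

We therefore need no tail bounds for geometric random variables, either for the
estimates or for the number of pulls. We also discard an item simply when its
estimated gap is large. This removes the monotonicity lemma of \cite{KZ22}, the
upper and lower preference vectors, the pruning subroutine with its case
analysis and sweep line, and the offline assortment optimizer.

Section~\ref{sec:lb}, which is independent of the upper bound, improves the
lower bound $\Omega(H_2/K^2)$ of \cite{KZ22} to $\Omega(H_2)$.

\subsection{Related Work}

The early algorithms for MNL-bandit \cite{RSS10,SZ13} find the best assortment
when its lead over the second best is known in advance. Karpov and
Zhang~\cite{KZ22} and Yang~\cite{Yang21} independently gave pure exploration
algorithms without this assumption. Later work treats a fixed budget
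\cite{Fang22} and linear utilities \cite{LO26}.

Apart from \cite{KZ22}, the closest work is Yang's. His procedure
\textsf{EST-NAIVE} already estimates the advantages to within $\eps$ from
$\tilde O(K/\eps^2)$ single-item offers per item, so that sampling rate is not
new. He uses epochs of random length, monotonicity of the optimal reward and
offline optimization, inside a scheme that both accepts and rejects items. This
gives $\tilde O(K^2\sum_i(\Delta_i')^{-2})$ pulls for assortment-level gaps
$\Delta_i'$, and two further techniques remove the factor $K^2$. Even the final
bound does not imply \eqref{eq:KZ}; see \cite[Example~2]{KZ22}. Our contribution
is the observation that this sampling rate alone yields \eqref{eq:KZ}, together
with an algorithm that makes the proof short.

The other ingredients are also known. Identity \eqref{eq:id} below and the
description of $S_\bv$ by advantages come from fractional programming
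\cite{Din67,RSS10}. The cancellation against $1+v(S)$ is the idea behind the
Lipschitz bounds of Agrawal et al.~\cite{AAGZ17,AAGZ19}. Successive elimination
is a standard method in multi-armed bandits \cite{EMM02}, and our stopping test
is adapted from \cite{KZ22}.

\section{Preliminaries}

The upper bound uses one outside result, a special case of Bernstein's
inequality.

\begin{lemma}[{\cite[Section~2.8]{BLM13}}]\label{lem:bern}
If $x$ is the average of $T$ independent Bernoulli variables of mean $p$, then
for every $s>0$,
\[
\Pr[|x-p|>s]\le2\exp\Big(-\frac{Ts^2}{2p+2s/3}\Big).
\]
\end{lemma}

Clearing the denominator of $R$ gives, for every assortment $S$ and every real
$t$,
\begin{equation}\label{eq:id}
\sum_{i\in S}(r_i-t)v_i-t=(1+v(S))\,(R(S,\bv)-t).
\end{equation}

For a list of reals $(y_j)_{j\in I}$, let $\kappa_I(y)$ be the $K$-th largest
entry after $K$ zeros are appended. Like any order statistic, it moves by at
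most $c$ when each entry moves by at most $c$. It lets us treat the cases
$|S_\bv|=K$ and $|S_\bv|<K$ with one formula.

\begin{lemma}\label{lem:opt}
Let $S_\bv\subseteq I\subseteq[N]$.
\begin{enumerate}
\item[(a)] The difference $\kappa_I(\eta)-\eta_i$ is at most $0$ for
$i\in S_\bv$, and equals $\Delta_i$ for $i\in I\setminus S_\bv$.
\item[(b)] If $|I|\le K$ and $r_i>\theta_\bv$ for all $i\in I$, then $I=S_\bv$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:id} at $t=\theta_\bv$, every assortment has
$\sum_{i\in S}\eta_i\le\theta_\bv$, with equality exactly when $S$ is optimal.
So $S_\bv$ is a smallest assortment of maximum total advantage. It thus consists
of the items with the $K$ largest positive advantages, or of all items with
positive advantage if there are fewer than $K$. Then $\kappa_I(\eta)$ is
$\eta^{(K)}$ in the first case and $0$ in the second, which gives (a). In (b),
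$I$ is an assortment whose advantages are all positive, so $I\ne S_\bv$ would
give it a larger total than $S_\bv$.
\end{proof}

\section{The Algorithm}

Each round of Algorithm~\ref{alg:main} takes fresh samples of the surviving
items and estimates, in turn, their preferences, the optimal reward and their
advantages. It then discards the items with a large estimated gap.
Line~\ref{ln:theta} is well defined because $F(1)\le0$.

\begin{algorithm}[ht]
\caption{Elimination by Estimated Gaps}\label{alg:main}
\KwIn{rewards $r_1,\dots,r_N$, capacity $K$, error probability $\delta$.}
$I\gets[N]$\;
\For{$\tau=1,2,\dots$}{
  $\eps\gets2^{-\tau}$ and
  $T_\tau\gets\lceil48K\eps^{-2}\ln(4N\tau^2/\delta)\rceil$\;
  \ForEach{$i\in I$}{
    offer $\{i\}$ a total of $T_\tau$ times, and let $x_i$ be the fraction of
    purchases\;
    $w_i\gets f(\min\{x_i,1/2\})$, where $f(x)=x/(1-x)$\;
  }
  $\hat\theta\gets$ the least $t\in\{0,\eps,2\eps,\dots,1\}$ with $F(t)\le t$,
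  where $F(t)=\max\limits_{S\subseteq I,\,|S|\le K}\sum_{i\in S}(r_i-t)w_i$\label{ln:theta}\;
  $\hat\eta_i\gets(r_i-\hat\theta)w_i$ for all $i\in I$\;
  $I\gets\{i\in I:\kappa_I(\hat\eta)-\hat\eta_i\le8\eps\}$\label{ln:drop}\;
  \lIf{$|I|\le K$ and $r_i>\hat\theta+\eps$ for all $i\in I$}{\Return{$I$}}
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-\delta$,
Algorithm~\ref{alg:main} returns $S_\bv$, and its number of pulls and its
running time are both
\[
O\Big(KH\ln\Big(\frac N\delta\ln H_1\Big)\Big),
\quad\text{and hence}\quad
O\Big(K^2H_2\ln\Big(\frac N\delta\ln(KH_2)\Big)\Big).
\]
\end{theorem}

The proof occupies the remainder of this section.

\paragraph{Correctness.}
Let $\E$ be the event that, in every round, every sampled item satisfies
\begin{equation}\label{eq:E}
|w_i-v_i|\le\eps\,(v_i+1/K).
\end{equation}

\begin{lemma}
$\Pr[\E]\ge1-\delta$.
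\end{lemma}

\begin{proof}
Condition on the history before round $\tau$, fix $i\in I$, and put
$u=v_i+1/K$. The purchase probability $p=v_i/(1+v_i)$ satisfies $f(p)=v_i$ and
$p\le\min\{u,1/2\}$. As $f$ is $4$-Lipschitz on $[0,1/2]$, we have
$|w_i-v_i|\le4|x_i-p|$. By Lemma~\ref{lem:bern} with $s=\eps u/4$, inequality
\eqref{eq:E} fails with probability at most
\[
2\exp\Big(-\frac{T_\tau(\eps u/4)^2}{3u}\Big)
\le2\exp\Big(-\frac{T_\tau\eps^2}{48K}\Big)\le\frac{\delta}{2N\tau^2}.
\]
The sum over all $i$ and $\tau$ is less than $\delta$.
\end{proof}

From now on we assume $\E$.

\begin{lemma}\label{lem:est}
In a round that starts with $S_\bv\subseteq I$, we have
$\theta_\bv-\eps\le\hat\theta\le\theta_\bv+2\eps$. Moreover, for each $i\in I$,
the estimated gap $\kappa_I(\hat\eta)-\hat\eta_i$ is within $8\eps$ of
$\kappa_I(\eta)-\eta_i$.
\end{lemma}

\begin{proof}
Let $S\subseteq I$ be an assortment and let $t\in[0,1]$. By \eqref{eq:E},
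replacing each $v_i$ by $w_i$ on the left of \eqref{eq:id} changes that side by
at most $\sum_{i\in S}\eps(v_i+1/K)\le\eps(1+v(S))$. Therefore
\[
\frac{\sum_{i\in S}(r_i-t)w_i-t}{1+v(S)}
\quad\text{is within $\eps$ of}\quad R(S,\bv)-t .
\]
If $t<\theta_\bv-\eps$, the fraction is positive for $S=S_\bv$, so $F(t)>t$. If
$t\ge\theta_\bv+\eps$, it is at most $0$ for every $S$, so $F(t)\le t$. The grid
has spacing $\eps$, and the first claim follows. Consequently
\[
|\hat\eta_i-\eta_i|\le|r_i-\hat\theta|\,|w_i-v_i|+|\hat\theta-\theta_\bv|\,v_i
\le2\eps+2\eps=4\eps
\]
for all $i\in I$. Then also $|\kappa_I(\hat\eta)-\kappa_I(\eta)|\le4\eps$, which
gives the second claim.
\end{proof}

By Lemmas~\ref{lem:opt}(a) and~\ref{lem:est}, Line~\ref{ln:drop} keeps every
item of $S_\bv$, so by induction $S_\bv\subseteq I$ throughout. If the algorithm
stops, then $|I|\le K$ and $r_i>\hat\theta+\eps\ge\theta_\bv$ for all $i\in I$.
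By Lemma~\ref{lem:opt}(b) the output is $S_\bv$.

\paragraph{Pull Complexity.}
For $\Delta\in(0,1]$, let $\tau(\Delta)$ be the least $\tau$ with
$16\cdot2^{-\tau}<\Delta$, so that $2^{\tau(\Delta)}\le32/\Delta$. By the same
two lemmas, a surviving item $i\notin S_\bv$ has estimated gap at least
$\Delta_i-8\eps$. It is therefore discarded by the end of round
$\tau(\Delta_i)$. If round $\bar\tau=\tau(\Dmin)$ is reached, it leaves
$I=S_\bv$, and every $i\in S_\bv$ has
\[
r_i\ge\theta_\bv+\Dmin>\theta_\bv+16\eps>\hat\theta+\eps.
\]
So the algorithm stops by round $\bar\tau$.

Put $L=\ln(4N\bar\tau^2/\delta)$. For $\Delta\ge\Dmin$, summing a geometric
series gives $\sum_{\tau\le\tau(\Delta)}T_\tau=O(KL/\Delta^2)$. Apply this with
$\Delta=\Delta_i$ for $i\notin S_\bv$ and with $\Delta=\Dmin$ for $i\in S_\bv$.
The total is $O(KHL)$ pulls. Since $H_1\ge\max\{2,\Dmin^{-2}\}$, we have
$\bar\tau=O(\ln H_1)$ and $L=O(\ln(\frac N\delta\ln H_1))$. This is the first
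bound of the theorem, and \eqref{eq:compare} gives the second.

\paragraph{Running Time.}
We count arithmetic operations at unit cost. The value $F(t)$ is the sum of the
$K$ largest positive numbers among the $(r_i-t)w_i$, or of all the positive ones
if there are fewer. So $K$ scans of $I$ compute it, and likewise
$\kappa_I(\hat\eta)$. Trying every grid point takes $O(K|I|/\eps)$ time, which
is dominated by the $|I|T_\tau$ pulls of the same round. This completes the
proof of Theorem~\ref{thm:main}.\qed

\begin{remark}
All pulls of a round are fixed when the round begins. Hence \eqref{eq:KZ} is
attained with $O(\ln(2/\Dmin))$ batches. In \cite{KZ22}, a batched
implementation is given only for the weaker bound in terms of $K^2H_1$.
\end{remark}

\section{Lower Bound}\label{sec:lb}

The hard instances of \cite{KZ22} perturb a preference of size about $1/K$.
Perturbing one of size $1/2$ avoids any loss in $K$. Agrawal et
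al.~\cite{AAGZ19} use a similar pair of instances for a regret lower bound.

\begin{theorem}
Let $N\ge K\ge2$. Every algorithm has instances with these parameters, and with
arbitrarily large $H_2$, on which it needs $\Omega(H_2)$ pulls to return $S_\bv$
with probability at least $0.6$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $\gamma\in(0,1/8]$ be sufficiently small in terms of $N$. Take $r_1=1$,
$r_2=1/3$, $r_i=1/(2i)$ for $i\ge3$, and $v_i=1$ for $i\ge2$. The two instances
$\bv^\pm$ have $v_1=1/2\pm\gamma$. Put $S^+=\{1\}$, $S^-=\{1,2\}$ and
$\theta^\pm=R(S^\pm,\bv^\pm)$. At $t=1/3$ the left side of \eqref{eq:id} for
$(S^\pm,\bv^\pm)$ is $\pm2\gamma/3$, so
\[
2\gamma/9\ \le\ \pm(\theta^\pm-1/3)\ \le\ 2\gamma/3 .
\]
Thus $r_i-\theta^\pm$ is positive on $S^\pm$ and negative elsewhere. By
\eqref{eq:id} at $t=\theta^\pm$, the set $S^\pm$ is the unique optimal
assortment for $\bv^\pm$.

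In both instances the advantages decrease with $i$. So if $N>K$, then
$\eta^{(K)}-\eta^{(K+1)}=r_K-r_{K+1}$ is positive and independent of $\gamma$.
For small $\gamma$ we get $\Delta_1,\Delta_2\ge2\gamma/9$,
$\Delta_2\le2\gamma/3$, and $\Delta_i\ge\theta^\pm-r_i\ge1/12$ for $i\ge3$.
Taking also $\gamma\le N^{-1/2}$ gives $H_2=\Theta(\gamma^{-2})$ in both.

For any offer, the probabilities of each outcome under the two instances are
within a factor $(1+2\gamma)/(1-2\gamma)\le1+6\gamma$ of each other. The
$\chi^2$-divergence of one pull, and hence its Kullback--Leibler divergence, is
at most $36\gamma^2$. By the chain rule, the first $T$ pulls have
$\mathrm{KL}\le36\gamma^2T$. Suppose the algorithm answers correctly within $T$
pulls with probability at least $0.6$ on both instances. Then the two
probabilities of returning $S^+$ within $T$ pulls differ by at least $0.2$.
Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ now gives
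$T\ge1/(450\gamma^2)=\Omega(H_2)$. (See \cite[Chapters~14--15]{LS20} for these
standard facts on divergences.)
\end{proof}

\section{Concluding Remarks}

The $K^2H_2$ bound does not depend on offering several items together. Offering
them together may still help in finding the optimal dependence on $K$, which we
have not determined. In particular, we leave open whether $\tilde O(H_2)$ pulls
always suffice. Our lower bound, like that of \cite{KZ22}, exhibits hard
instances and does not apply to every instance.

\end{document}
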